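# LIMITS OF BOUNDING CHAINS UNDER DOBRUSHIN'S CONDITION

Claude

*Autonomous unpublished manuscript*

We ask how small the Dobrushin coefficient $\alpha$ of a positive distribution with at most $q$ colors per site must be for its single site Gibbs sampler to have a useful bounding chain. For pair interactions and $\alpha\le 1/(30\sqrt q)$, we give a bounding chain that determines any given site with high probability in $O(\ln q)$ sweeps of the random scan. The exponent $1/2$ is optimal for a guarantee that is independent of the size of the system. With $\alpha=O(q^{-1/4}\ln^8q)$, we construct pair models of bounded degree on which every bounding chain needs exponential time, for every scan fixed in advance. With interactions among more than two sites, the same happens at $\alpha=O(q^{-1}\ln q)$, within a logarithm of the classical sufficient condition.

**1. Introduction.** Coupling from the past (CFTP) [13] turns a Markov chain into an exact sampler, provided the user can tell when all trajectories have merged. Bounding chains, due to Huber [8] and to Häggström and Nelander [5], answer this question by keeping a list of possible colors at each site. A natural hope is that a well designed bounding chain succeeds whenever the dependence between sites is weak.

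The usual measure of dependence is the Dobrushin coefficient $\alpha$, the largest total influence on a site. The Gibbs sampler mixes rapidly when $\alpha<1$ [4]. For Ising models this condition also gives a fast bounding chain; see Péron and Budzynski [12]. With $q$ colors, the general construction of [5], like the high noise condition of Häggström and Steif [6], gives a guarantee when $\alpha$ is of order $1/q$.

More is known for proper colorings of a graph of maximum degree $\Delta$, where $\alpha$ is about $\Delta/q$. Huber [8] treats these, and the antiferromagnetic Potts model, when $q\ge\Delta(\Delta+2)$. This corresponds to $\alpha$ of order $1/\sqrt q$. Bhandari and Chakraborty [2] reached $q>3\Delta$ by designing both the scan and the coupling. Jain, Sah and Sawhney [9] lowered the constant to $8/3+o(1)$, and Ding, Liu, Yin and Zhou [3] to $5/2+o(1)$. So for colorings a constant value of $\alpha$ suffices, and one might expect the same of every model.

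We show that this expectation is false for the single site Gibbs sampler. There are three parts to the answer.

First, the square root condition of [8] suffices, up to a constant, for every positive model with pair interactions (Theorem 1). The probability that a site is undetermined then decays at a rate that does not depend on the size of the system. No bounding chain can offer such a guarantee once $\alpha$ is larger by a polylogarithmic factor (Theorem 4).

Second, there are pair models with $\alpha=q^{-1/4+o(1)}$ on which every bounding chain takes exponential time (Theorem 3). The threshold for polynomial time on pair models therefore lies between $q^{-1/2}$ and $q^{-1/4}$, up to logarithms. We do not determine its exponent.

Third, when larger interactions are allowed, exponential time can be forced with $\alpha=O(q^{-1}\ln q)$ (Theorem 2).

The closest earlier lower bound is that of [3]. For colorings with $q<2.5\Delta-1$, it exhibits lists whose total size no bounding chain can keep from growing in expectation in one step. Our bounds concern the running time from the usual initial state and assume no contraction property. They allow unlimited memory and computation. Theorems 2 and 3 also allow any scan fixed in advance.

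**2. Bounding chains for the Gibbs sampler.** Let $V$ be a set of $n$ sites, where site $v$ has a set $C_v$ of at most $q$ colors. Let $\pi$ be a strictly positive distribution on $\Omega=\prod_vC_v$. Write $\mu_v^x$ for the conditional law of the color at $v$ given that the other sites agree with $x$. The *influence* $I(u,v)$ is the maximum of $\|\mu_v^x-\mu_v^{x'}\|_{\rm TV}$ over $x,x'$ that differ only at $u$, and

$$\alpha=\max_v\sum_uI(u,v).$$

A *pair model* is one in which $\pi$ is a product of factors that each involve one or two sites. To bound influences we use the following fact. If $w,w'$ are nonnegative weight vectors with sums $W,W'$, then their normalizations have overlap at least $\sum_c\min(w(c),w'(c))/\max(W,W')$, and so

$$\|w/W-w'/W'\|_{\rm TV}\le\|w-w'\|_1/\max(W,W').\tag{1}$$

A *scan* is a sequence of sites $v_1,v_2,\dots$, either deterministic or drawn in advance. In the *random scan* these are independent and uniform. At time $t$, the Gibbs sampler in state $x$ recolors $v_t$ according to $\mu^x_{v_t}$. If $y$ assigns a nonempty list $y(v)\subseteq C_v$ to each site, write $x\in y$ when $x(v)\in y(v)$ for all $v$.

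DEFINITION 1. A *bounding chain* is a process of lists $Y_t$, adapted to a filtration $\mathcal F_t$ for which the scan is $\mathcal F_0$-measurable, with the following properties. Initially $Y_0(v)=C_v$ for all $v$. At time $t$ only the list of $v_t$ changes. Conditionally on $\mathcal F_{t-1}$, for every $x\in Y_{t-1}$ the new list can be coupled with a draw from $\mu^x_{v_t}$ so that it contains that draw.

This is Form 1 of [8] for couplings that update the same site in all states, except that $Y_t$ need not be Markov. The lower bounds use just two consequences of the coupling property. With $v=v_t$ and $S\subseteq C_v$,

$$P(Y_t(v)\cap S\ne\varnothing\mid\mathcal F_{t-1})\ge\max_{x\in Y_{t-1}}\mu_v^x(S),\tag{2}$$

$$P(|Y_t(v)|=1\mid\mathcal F_{t-1})\le\sum_c\min_{x\in Y_{t-1}}\mu_v^x(c).\tag{3}$$

Call a site *known* if its list has one element and *unknown* otherwise. Let $\tau$ be the first time at which all sites are known.

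**3. Pair interactions.** We begin with a bounding chain for an arbitrary pair model. It is based on the rejection coupler of Murdoch and Green [11]. Suppose that $\alpha\le1/30$, that the current lists are $y$, and that $v$ is to be updated. Fix any $x\in y$, and set $\mu=\mu_v^x$ and

$$\theta=\sum_{u\text{ unknown}}I(u,v),\qquad \sigma=\sum_uI(u,v)(|y(u)|-1).$$

Then $\theta\le\sigma$, and $\|\mu^{x'}_v-\mu\|_{\rm TV}\le\theta$ for all $x'\in y$. For $u\ne v$, let $\rho_{u,c'}(c)$ be the factor by which $\mu(c)$ is multiplied when $x(u)$ alone is changed to $c'$. Put

$$\ell(c)=\max\Big\{0,\ \mu(c)-\theta,\ \mu(c)\Big(1-3\theta-\sum_{u\ne v}\sum_{c'\in y(u)}(1-\rho_{u,c'}(c))_+\Big)\Big\}.$$

LEMMA 1. *In a pair model, $\ell\le\mu_v^{x'}$ for every $x'\in y$, and $1-\sum_c\ell(c)\le\min(q\theta,4\sigma)$.*

PROOF. Since $\sum_c\mu(c)(1-\rho_{u,c'}(c))_+\le I(u,v)$, and this sum vanishes for $c'=x(u)$, the second assertion is immediate. For the first, only the last term in the maximum needs attention.

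Because the interactions are between pairs, $\mu^{x'}_v(c)=\mu(c)R(c)/Z$, where $R=\prod_u\rho_{u,x'(u)}$ and $Z$ is a constant. Let $D=\sum_u(\rho_{u,x'(u)}-1)_+$. Then $R\le e^D$ and $\sum_c\mu(c)D(c)\le\theta$. If $Z\ge1$, then $\min(1,R/Z)\le1/Z+2D$, and hence

$$1-\theta\le\sum_c\min(\mu(c),\mu_v^{x'}(c))\le1/Z+2\theta.$$

Thus $1/Z\ge1-3\theta$ in all cases. Combining this with $R\ge1-\sum_u(1-\rho_{u,x'(u)})_+$ finishes the proof. □

A *point* is a pair $(c,h)$, with $c$ drawn from $\mu$ and $h$ uniform on $[0,\mu(c)]$. It is *low* if $\mu(c)\ge1/(4q)$ and $h\le\mu(c)/2$.

> *Bounding chain update for a pair model*
> 1. **With probability** $\theta$, let $y(v)\leftarrow C_v$ and stop
> 2. **Draw** a point $(c,h)$, let $y(v)\leftarrow\{c\}$ and $S\leftarrow\varnothing$
> 3. **If** $h\le\ell(c)$, stop
> 4. **While** $\mu(S)<2\theta$
> 5. &emsp;**Draw** a new point $(c,h)$ and add $c$ to $y(v)$
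> 6. &emsp;**If** the point is low, add $c$ to $S$

THEOREM 1. *For a pair model with $\alpha\le1/(30\sqrt q)$, this is a bounding chain. Under the random scan, every site $v$ satisfies*

$$P(v\text{ is unknown at time }t)\le2\sqrt q\,e^{-t/(2n)}.\tag{4}$$

PROOF. Fix $x'\in y$ and write $\mu'=\mu_v^{x'}$. If the update does not stop in line 1, give $x'$ the color of the first point with $h\le\mu'(c)$. Such a point is among those drawn. When we stop in line 3, this follows from Lemma 1. Otherwise, rejecting all points would mean that $\mu'<\mu/2$ on $S$, which forces $\|\mu'-\mu\|_{\rm TV}>\theta$.

The probability that $x'$ receives $c$ in this way is

$$(1-\theta)\frac{\min(\mu(c),\mu'(c))}{1-\|\mu'-\mu\|_{\rm TV}}\le\mu'(c).$$

The missing mass totals $\theta$ and can be supplied in line 1. This verifies Definition 1.

Now consider the size of the new list $L$. Lemma 1 gives $P(|L|>1)\le5\sigma$. Colors with $\mu(c)<1/(4q)$ have total mass at most $1/4$. Each pass through the loop therefore enlarges $S$ with probability at least $(3/4-2\theta)/2\ge1/4$, and at most $8q\theta+1$ enlargements are needed. Consequently

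$$E[|L|-1]\le q\theta+4(8q\theta+1)\min(1,q\theta)\le37q\theta.$$

Give each site the weight $W(u)=|y(u)|-1+3\sqrt q\,\mathbf 1_{\{u\text{ unknown}\}}$. The new weight of $v$ has expectation at most

$$37q\theta+15\sqrt q\,\sigma\le15\sqrt q\sum_uI(u,v)W(u).$$

Since $15\sqrt q\,\alpha\le1/2$, each step of the random scan multiplies $\max_vE[W(v)]$ by at most $1-1/(2n)$. Initially all weights are at most $4q$, and (4) follows from Markov's inequality. □

A run of $O(n\ln(nq))$ steps thus detects complete coupling with probability at least $1/2$. Independent runs supply the random maps needed for CFTP.

**4. Networks of cells.** Each of our examples is built from *cells*, which are disjoint sets of sites. A cell is either *strong* or *weak*, depending on its lists. It is strong at time $0$, and it is weak when all its sites are known. Certain cells are designated as the *inputs* of a site. The update at time $s$ is *supported* if some input of $v_s$ is strong at time $s-1$.

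Fix the scan. For each cell $z$ and time $t$, we will specify a set $U(z,t)$ of at most $M$ times, determined by the scan. These are times $s\le t$ at which sites of $z$ are updated. Say that $z$ is *tainted* at time $t$ if some update in $U(z,t)$ is unsupported. Say that $z$ is *faulty* at time $t$ if it is weak but not tainted. Our examples will satisfy two conditions.

(i) If $s\in U(z,t)$ and $s\le t'\le t$, then $s\in U(z,t')$.

(ii) For any set $Z$ of cells and any fixed times $t_z$, the probability that every $z\in Z$ is faulty at time $t_z$ is at most $\varepsilon^{|Z|}$.

We need a standard fact about expanders [7]. There are absolute constants $k\ge2$ and $\kappa>0$, and $k$-regular graphs on arbitrarily large numbers $N$ of vertices, in which each set $Z$ of at most $\kappa N$ vertices has at least $10|Z|$ neighbors. In an *expander network*, the cells are the vertices of such a graph, and the inputs of a site are the neighbors of its cell.

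The next proof counts explanations of a failure, as in Toom's work on noisy automata [14]. It uses each cell only once, which makes the count independent of the scan.

LEMMA 2. *There is an absolute constant $K$ with the following property. If an expander network satisfies* (i) *and* (ii) *with $\varepsilon\le(M+1)^{-K}$, then $P(\tau\le T)\le T2^{-N}$ for all $T$.*

PROOF. Let $h=\lfloor\kappa N\rfloor$; we may assume $h\ge\kappa N/2$. Call a cell *bad* if it is tainted or faulty. Every weak cell is bad, so if $\tau\le T$ there is a first time $t\in[1,T]$ at which at least $2h$ cells are bad.

We explore backward from $t$. Every discovered cell $z$ receives a time $t_z$ at which it is bad. If it is faulty at $t_z$, we label it as such. Otherwise we label it with an unsupported update $s_z\in U(z,t_z)$. In that case (i) shows that $z$ is tainted throughout $[s_z,t_z]$.

Start by discovering $2h$ cells that are bad at time $t$, with $t_z=t$. Among the discovered cells that have a label $s_z$ and are not yet expanded, *expand* the one with the largest $s_z$. This means discovering each of its undiscovered neighbors, with time $s_z-1$. These neighbors are weak at that time. Continue until $h$ cells have been expanded or none is available. At most $(k+2)h$ cells are discovered.

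We claim that at least $h$ of them are labeled faulty. This is clear if the exploration stops early. Otherwise at least $10h$ cells are discovered. Let $s$ be the label of the last cell expanded. The labels of expanded cells decrease strictly, so any unexpanded cell with a label $s_z$ has $s_z\le s-1\le t_z$. All such cells are bad at the single time $s-1<t$, so there are fewer than $2h$ of them. This leaves at least $7h$ cells labeled faulty.

The exploration, including all the times $t_z$, is determined by $t$, the initial set and the successive labels. Each label has at most $M+1$ possible values. By (ii),

$$P(\tau\le T)\le T\,2^N(M+1)^{(k+2)h}\varepsilon^h.$$

It suffices to take $K=k+2+4/\kappa$. □

**5. Interactions among many sites.** For a general model, the overlap $\sum_c\min_{x\in y}\mu^x_v(c)$ is at least $1-q\theta$. The classical update [5, 6] gives all states a common color with this probability, and can otherwise declare the site unknown. It satisfies a bound like (4) when $\alpha\le1/(2q)$. No bounding chain can relax this condition by more than a logarithmic factor.

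THEOREM 2. *There is an absolute constant $C$ such that, for all large $q$, there are models with arbitrarily large $n$ and $\alpha\le Cq^{-1}\ln q$ with the following properties. Each site interacts with at most $C\ln q$ others, and for every scan and every bounding chain,*

$$P(\tau\le T)\le T\,2^{-n/(C\ln q)}.$$

PROOF. Let $m=\lceil3\log_2q\rceil$. A *cube* in $\{1,\dots,q\}^{2m}$ is a product of $m$ sets of size two and $m$ singletons, in any order. We first find a set $F$ that meets every cube and has no two points at Hamming distance one.

Select points independently with probability $1/(2mq)$, and let $F$ consist of the selected points with no selected neighbor. Each point is in $F$ with probability at least $1/(8mq)$. These events are independent for points at mutual distance at least three, and a greedy choice finds $2^m/m^2$ such points in any cube. A given cube is thus missed with probability at most $\exp(-q^2/(8m^3))$. There are at most $q^{4m}$ cubes, so $F$ exists.

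Take an expander network with $m$ sites in each cell, and orient its edges arbitrarily. Set $\zeta=(m+1)^{-K}/(2m)$. Each edge $(z,z')$ contributes to $\pi(x)$ the factor $\zeta$ if $(x|_z,x|_{z'})\in F$, and the factor $1$ otherwise.

Given the other sites, each of the $k$ factors involving $v$ penalizes at most one color of $v$. The weights at $v$ therefore sum to at least $q-k$. Changing another site alters at most two weights for each factor that it shares with $v$. By (1), $\alpha\le4km/(q-k)$.

Call a cell strong if all its sites are unknown. Let $U(z,t)$ consist of the last updates of the sites of $z$ up to time $t$. Then (i) holds with $M=m$.

Consider a supported update of $v\in z$, and any color $c$. Choose two colors from each list in a strong input, one color from each list in $z\setminus\{v\}$, and the color $c$ at $v$. The resulting cube meets $F$, so some $x$ allowed by the lists has $\mu_v^x(c)\le\zeta/(q-k)$. By (3), the update leaves $v$ known with conditional probability at most $2\zeta$.

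If $z$ is faulty at time $t$, this has happened at one of the times in $U(z,t)$. Different cells are updated at different times, so (ii) holds with $\varepsilon=2m\zeta$. Now apply Lemma 2. □

**6. The relay model.** The last construction has no direct analogue for pair models. By Lemma 1, neighbors with two colors each can make a site unknown only with probability $O(\alpha)$. To get around this we introduce sites that convert many short lists into one long list.

THEOREM 3. *There is an absolute constant $C$ such that, for all large $q$, there are pair models with arbitrarily large $n$, maximum degree at most $\sqrt q$ and $\alpha\le Cq^{-1/4}\ln^8q$ for which every scan and every bounding chain satisfy*

$$P(\tau\le T)\le T\,2^{-n/\sqrt q}.$$

Let $b$ be a large integer, and set

$$J=4kb^2,\quad\Lambda=\lceil\ln J\rceil,\quad a=r=\Lambda^4J,\quad\delta=\frac1\Lambda,\quad\beta=\frac{2\Lambda^2}b,\quad\eta=\frac{\Lambda^3}b.$$

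A cell has $b$ *relays* and $b^2$ *spins*. The spins are divided among the relays, $b$ to each, and are called the *drivers* of their relay. A spin has colors $1,\dots,a$. A relay has the color $0$ and the colors $(j,i)$ with $1\le j\le J$ and $1\le i\le r$. Those with a given $j$ form *column* $j$.

We use two relations, the same in every cell. A color of the $u$th driver of a relay may *penalize* a column of that relay. A nonzero color of the $v$th relay of a cell may *conflict* with a spin color. For a coloring $x$ of the $b$ drivers of a relay, let $N_j(x)$ be the number of drivers whose color penalizes column $j$.

LEMMA 3. *For large $b$, the relations can be chosen with the following properties.*

(a) *For every $x$, $\sum_je^{-\beta N_j(x)}\le65\Lambda^2$.*

(b) *Suppose that $x$ and $x'$ agree on at most $2\delta b$ drivers. Then for each of at least $J/2$ columns $j$, some $x''$ with $x''(u)\in\{x(u),x'(u)\}$ for all $u$ has $\beta N_j(x'')\le96$.*

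(c) *Each relay color conflicts with at most $2a/J$ spin colors.*

(d) *Each spin color conflicts with at most $2r/J$ colors in each column of each relay.*

(e) *Let $L_1,\dots,L_b$ be sets of nonzero colors of the $b$ relays, with $|L_v|\le J$ and $\sum_v|L_v|=\Lambda^2J$. Then all but at most $\delta a/4$ spin colors conflict with a member of $L_v$ for at least $\Lambda^2/4$ indices $v$.*

PROOF. Include each possible penalty with probability $\delta$ and each possible conflict with probability $1/J$, all independently. We show that each property fails with probability $o(1)$.

For (a), fix $x$. A Chernoff bound gives $P(N_j(x)\le\delta b/2)\le e^{-\delta b/8}$, independently over $j$. The probability that this occurs for $64\Lambda^2$ columns is at most $(Je^{-\delta b/8})^{64\Lambda^2}\le e^{-4\Lambda b}$. There are only $a^b\le e^{2\Lambda b}$ choices of $x$. Each remaining column contributes at most $e^{-\Lambda}\le1/J$ to the sum.

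For (b), fix $x$ and $x'$. The minimum of $N_j(x'')$ is the number of drivers for which both colors penalize $j$. Its mean is at most $3\delta^2b$, so it exceeds $48\delta^2b=96/\beta$ with probability at most $1/16$, independently over $j$. This happens for half the columns with probability at most $2^J16^{-J/2}=2^{-J}$. Finally, $a^{2b}2^{-J}\to0$.

Properties (c) and (d) follow from Chernoff bounds for polynomially many binomial variables of mean $\Lambda^4$.

For (e), fix the sets $L_v$ and a spin color. The number of indices with a conflict is a sum of independent indicators, with mean

$$\sum_v\big(1-(1-1/J)^{|L_v|}\big)\ge\Lambda^2/2.$$

It is below $\Lambda^2/4$ with probability at most $e^{-\Lambda^2/16}$, independently over spin colors. The chance of more than $\delta a/4$ exceptions is thus at most $2^ae^{-\Lambda a/64}$. The number of choices for the sets is at most $(bJr)^{\Lambda^2J}\le e^a$. □

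Place the cells in an expander network, and let $\pi$ be proportional to the product of the following factors:

- $\eta/r$ for each relay with a nonzero color;
- $e^{-\beta}$ for each driver whose color penalizes the column occupied by its relay;
- $1/2$ for each spin and each relay in one of its inputs whose colors conflict.

This is a pair model, and all its pair factors lie in $[1/2,1]$. The purpose of the columns is to spread any mass that the drivers concentrate. A relay can then affect many spins, while each of those spins has little effect on it.

LEMMA 4. *The relay model has $\alpha=O(\Lambda^7/b)$.*

PROOF. At a relay, color $0$ has weight $1$. By (a), the other colors have total weight at most $H=65\Lambda^2\eta\le1$, even before conflicts are counted. Changing a driver alters the weights by at most $2\beta H$ in $\ell^1$. There are $kb^2=J/4$ spins in the neighboring cells, and by (d), changing one of them alters the weights by at most $4H/J$. By (1), the total influence on the relay is at most $2\beta bH+H=O(\Lambda^7/b)$.

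At a spin, all weights are at most $1$. By (c), the $kb$ input relays conflict with at most $a/(2b)$ colors. The other colors have weight at least $e^{-\beta}$, so the weights sum to at least $a/2$. The relay that the spin drives has influence at most $2\beta$, and each input relay has influence at most $8/J$. The total is $O(\Lambda^2/b)$. □

For a relay $v$, let $f_v$ be the fraction of its columns that its list meets. Call a cell strong if $\sum_vf_v\ge\Lambda^2$, where the sum is over its relays. This holds initially and fails when all sites are known.

Let $U(z,t)$ contain the last update of each spin of $z$ up to time $t$. In addition, for each relay of $z$ whose last update up to $t$ took place at a time $s$, include the last updates of its drivers before $s$.

LEMMA 5. *For large $b$, conditions* (i) *and* (ii) *hold with $M=2b^2$ and $\varepsilon=(b+1)e^{-\Lambda^2}$.*

PROOF. An update included under the first rule is included at all times from its occurrence to $t$. An update included under the second rule is the latest update of its spin until time $s$, and is included under the second rule from $s$ to $t$. This proves (i).

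Consider a supported update of a spin. In a strong input, take one listed color from each of $\Lambda^2J$ columns met by the lists, and apply (e). For each nonexceptional spin color, some $x$ allowed by the lists gives it weight at most $2^{-\Lambda^2/4}$. By (3), the conditional probability that the update leaves the spin known is at most

$$\frac2a\Big(\frac{\delta a}4+a2^{-\Lambda^2/4}\Big)\le\delta.\tag{5}$$

Call an update of a relay $v$ *driven* if at most $2\delta b$ of its drivers are known at that time. By (d), any coloring of the $J/4$ spins in neighboring cells leaves half of each column free of conflicts. By (b), at a driven update each of $J/2$ columns therefore has probability at least $\eta e^{-96}/4$ under some $x$ allowed by the lists. By (2), the new value of $f_v$ has conditional mean at least $c_0\eta$, where $c_0=e^{-96}/8$.

We now attach a positive variable $\xi$ to each update. At an update of a spin, let $\xi=2/(1+\delta)$ if the update is supported and leaves the spin known, and let $\xi=1/(1+\delta)$ otherwise. At a driven update of a relay $v$, let $\xi=\exp(c_0\eta/2-f_v)$, using the new value of $f_v$. At other updates let $\xi=1$. Each $\xi$ has conditional mean at most $1$, by (5) and the inequality $e^{-f}\le1-f/2$ on $[0,1]$.

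Suppose that $z$ is faulty at time $t$, and look at the last updates of its relays. If one of them was not driven, then more than $2\delta b$ of its drivers were known. The preceding updates of these drivers belong to $U(z,t)$, so they were supported. The product of $\xi$ over the last preceding updates of all that relay's drivers is at least

$$2^{2\delta b}e^{-\delta b}\ge e^{\Lambda^2}.$$

Otherwise all the last updates of relays were driven. A relay that has never been updated has $f_v=1$, and $z$ is weak, so at least $b/2$ relays have been updated. The product of $\xi$ over their last updates is at least

$$\exp(c_0\eta b/4-\Lambda^2)\ge e^{\Lambda^2}.$$

Thus a fault forces the product over one of $b+1$ sets of times to be at least $e^{\Lambda^2}$, and these sets are determined by the scan. Sets belonging to different cells are disjoint, and the product of $\xi$ over any fixed set of times has mean at most $1$. Markov's inequality and a union bound over $(b+1)^{|Z|}$ choices give (ii). □

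PROOF OF THEOREM 3. Take the largest $b$ with $Jr+1\le q$. Then $\Lambda=O(\ln q)$ and $b=\Theta(q^{1/4}/\ln q)$, so Lemma 4 gives the bound on $\alpha$. The degrees and the cell size are at most $J\le\sqrt q$. For large $q$ we have $(b+1)e^{-\Lambda^2}\le(2b^2+1)^{-K}$, and Lemmas 2 and 5 complete the proof. □

**7. The relay model on a tree.** Columns were needed because each relay serves many spins. If the cells are arranged in a tree, each relay need serve only one. This saves enough colors to match the exponent in Theorem 1.

THEOREM 4. *There is an absolute constant $C$ such that the following holds for all large $q$ and every positive integer $R$. There is a pair model with maximum degree at most $q$ and $\alpha\le Cq^{-1/2}\ln^9q$, and a site $v$, for which every bounding chain for the random scan satisfies*

$$P(v\text{ is unknown at time }Rn)\ge0.99.$$

PROOF. Use the cells of Section 6 with $r=1$, and take the largest $b$ with $a\le q$. Then $b=\Theta(\sqrt q/\ln^2q)$. The proof of Lemma 3 still gives (a), (b), (c) and (e).

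Put one cell at level $0$. Give each spin at a level below $L$ two input cells of its own at the next level. Spins at level $L$ have no inputs. Define $\pi$ by the same three kinds of factors as before.

Apart from its drivers, a relay now interacts with at most one spin. That spin alters the relay's weights by at most $H$ in $\ell^1$, and reduces the weight of a column by at most half. These facts replace the two uses of (d). Hence Lemmas 4 and 5 and inequality (5) remain valid, and $\alpha$ has the stated size.

Let $v$ be a spin at level $0$, and condition on the scan. The probability that the last update of $v$ up to time $Rn$ is supported and leaves $v$ known is at most $\delta$. If that update is unsupported, the first input of $v$ is weak just before it.

A weak cell $z$ at time $t$ is either faulty or has an unsupported update in $U(z,t)$. In the second case, unless $z$ is at level $L$, the two inputs of the updated spin were weak just before that update. Apply this alternative recursively, starting from the first input of $v$.

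One possibility is that we obtain a full binary tree of distinct cells whose leaves are faulty at specified times. There are at most $(4M)^{m-1}$ such trees with $m$ leaves, counting the choice of update at each internal cell. By (ii), their total probability is at most $\sum_{m\ge1}(4M)^{m-1}\varepsilon^m\le2\varepsilon$.

The other possibility is that we reach an unsupported update at level $L$. Then there are spins at levels $1,\dots,L$, each in an input of the previous one and the first in an input of $v$, that are updated at decreasing times up to $Rn$. Under the random scan, this has probability at most

$$(2b^2)^L\binom{Rn}{L}n^{-L}\le\frac{(2b^2R)^L}{L!}.$$

For large $q$ we have $\delta+2\varepsilon\le0.005$. Choose $L$ so that the last expression is also at most $0.005$. □

**8. Extensions and open problems.** In Theorems 2 and 3, complete coupling is easy to achieve, and it is detection by lists that fails. All distributions on a finite set can be coupled so that any two differ with probability at most twice their total variation distance [1, 10]. Use this coupling at each step of the random scan. When $\alpha\le1/4$, two trajectories disagree at a given site at time $t$ with probability at most $e^{-t/(2n)}$. A union bound over sites and initial states shows that all trajectories merge in $O(n^2\ln q)$ steps with high probability.

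The main question left open is the exponent for polynomial time in pair models. Theorem 4 does not settle it, since information can travel inward from the leaves of a finite tree. It does show that a polynomial improvement of the condition in Theorem 1 would have to give up the uniform decay (4).

The relay model has small total influence *on* each site, but we do not bound the total influence *of* a site. It would be interesting to know whether a constant bound on both suffices for pair models. Another question is whether the logarithm in Theorem 2 is necessary. Finally, our lower bounds concern single site updates and lists of single colors. Block updates, and bounding chains that record the possible colors of several sites jointly, may do better.
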